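\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{frontmatter}

\title{The Exact Tolerance to Time-variations and Unmodelled Dynamics\\
for Matched Uncertainty with Mean-Square Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A convolution bound on an adaptive closed loop is known to imply tolerance to
sufficiently small time-variations and unmodelled dynamics. Here we determine
how large these can be, for discrete-time plants with a known input gain and
matched uncertainty, in which the unknown parameters multiply $p$ regressors of
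at most linear growth. Given long-run mean-square bounds on the size of the
parameters, on their speed, and on the gain of the unmodelled dynamics, we obtain
a formula for the best decay rate that can be guaranteed over this class. A
certainty-equivalence controller based on a Kalman filter with leakage provides a
convolution bound at every slower rate, and no deterministic causal controller
guarantees a faster one. In the memoryless case the worst plant can be taken to
be linear. For scalar outputs we also treat the classical mean-variation model,
and locate the critical speed to within a factor of $\sqrt{\pi/2}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

An adaptive controller is expected to cope with a plant which changes and with a
model which is imperfect. Classical robust adaptive control shows that both are
possible when the changes and the imperfections are small
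enough---see \cite{kreiss}, \cite{KA}, \cite{MG}, \cite{IS}. A designer would
also like to know how small is small enough, how one tolerance trades off against
the other, and whether a different controller would do better.

Miller and Shahab showed that adaptive control can yield a linear-like
convolution bound \cite{pole18}. They then proved, for a large class of nonlinear
plants and controllers, that such a bound implies both kinds of tolerance
\cite{SM19}, \cite{SM24}. The margins obtained there shrink as the parameter set
grows, and there is no converse. Other quantitative sufficient conditions are
given in \cite{YGW} for time-varying linear plants, and in \cite{CGHM} for fully
actuated time-invariant plants with unmodelled dynamics. Exact limits are known in
other settings: for a first-order plant with an unknown Lipschitz nonlinearity
\cite{XG}, for jump linear systems \cite{XueG}, and for a scalar plant with a
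constant unknown parameter \cite{Ho}. The closest earlier work is that of Meyn and
Caines \cite{MC}. They apply a Kalman-filter-based controller to a scalar plant
with one Gauss--Markov parameter, and obtain mean-square stability when the noise
driving the parameter has a variance less than one. We know of no earlier exact
description of the joint tolerance to parameter drift and unmodelled dynamics.

This paper provides such a description for plants with a known input gain, matched
uncertainty and $p$ regressors. The regressors are bounded by a filtered version
of the output, with a forgetting factor $\beta\in[0,1)$. Let $M$, $\epsilon$ and
$\mu$ bound the long-run root-mean-square values of the parameter, of its
increments, and of the gain of the unmodelled dynamics. We prove that the best
decay rate which can be guaranteed over this class is
$\beta+\sigma_p(M,\epsilon,\mu)$, where
\begin{equation}\label{sigma}
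\sigma_p(M,\epsilon,\mu)^2:=\inf_{a,\rho\in(0,1)}
\underbrace{\left\{
\frac{\bigl[a\epsilon^2+(1-a)^2M^2\bigr]\bigl[1+a^2+\cdots+a^{2p-2}\bigr]}
{(1-\rho)(1-\rho a^{2p})}+\frac{\mu^2}{\rho}\right\}}_{=:F(a,\rho)} .
\end{equation}
Theorem~\ref{thm1} shows that a Kalman filter with leakage provides a convolution
bound at every slower rate. Theorem~\ref{thm3} shows that no deterministic causal
controller guarantees a faster one. When $\beta=0$ this is so even for a fully
actuated \emph{linear} plant, where the controller is free to steer the regressor
in order to probe. The reason is Theorem~\ref{thm2}, which solves a finite-horizon
minimax dual control problem for that plant under an arbitrary positive definite
quadratic constraint on the parameters.

For example, take $\beta=\mu=0$ and ask for stability for parameter sets of every
size. Then the critical root-mean-square speed is exactly $1/\sqrt p$. Last of all,
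Theorem~\ref{thm4} treats the uncertainty models of \cite{SM19} for scalar
outputs; there the upper and lower bounds on the critical speed differ by a factor
of at most $\sqrt{\pi/2}$.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm,
$\preceq$ for the semidefinite order, and $\circ$ for the entrywise product of
matrices. The standard basis of $\R^p$ is $\mathbf e_1,\dots,\mathbf e_p$. For a
bounded set $\mathcal S\subset\R^p$, $\|\mathcal S\|$ is the supremum of the norms
of its elements. Intervals of time consist of integers.

\section{The Setup}

With an output $y(t)\in\R^q$, an input $u(t)\in\R^q$, a disturbance $w(t)$, an
unknown parameter $\theta(t)\in\R^{p\times q}$, and a term $d(t)$ which represents
unmodelled dynamics, the plant is
\begin{equation}\label{plant}
y(t+1)=\theta(t)^\top f(t)+u(t)+d(t)+w(t),\qquad t\ge t_0 .
\end{equation}
The size of the past outputs is measured by
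\begin{equation}\label{filter}
m(t+1)=\beta m(t)+\|y(t+1)\|,\qquad m(t_0)=m_0\ge0,
\end{equation}
where $\beta\in[0,1)$ and $m_0$ are known. The regressor $f(t)\in\R^p$ is any known
function, possibly nonlinear and time-varying, of the data available before $u(t)$
is chosen. We assume that
\begin{equation}\label{gain}
\|f(t)\|\le m(t),\qquad \|d(t)\|\le n(t)\,m(t),
\end{equation}
where the gain $n(t)\ge0$ is unknown.

\begin{remark}
Any function of $y(t),\dots,y(t-k)$ with a bounded gain satisfies the first
inequality after $f$ and $\theta$ are rescaled, provided that $m_0$ accounts for
the initial condition and that $\beta>0$ if $k>0$. Known terms, including a nominal
value of $\theta$, can be absorbed into $u$. The case $n(t)\equiv\mu$ is the model
of unmodelled dynamics used in \cite{KA} and \cite{SM19}, driven here by
$\|y(t)\|$.
\end{remark}

Fix $M>0$, $\epsilon>0$ and $\mu\ge0$. For $c_0\ge0$, let $\U(M,\epsilon,\mu,c_0)$
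be the set of pairs of sequences $(\theta,n)$ which satisfy, for all $t_1\ge t_0$
and $T\ge1$,
\begin{equation}\label{class}
\begin{gathered}
\sum_{t=t_1}^{t_1+T-1}\|\theta(t+1)-\theta(t)\|_F^2\le c_0+\epsilon^2T,\\
\sum_{t=t_1}^{t_1+T-1}\|\theta(t)\|_F^2\le c_0+M^2T,\qquad
\sum_{t=t_1}^{t_1+T-1}n(t)^2\le c_0+\mu^2T .
\end{gathered}
\end{equation}
Taking $c_0=0$ gives pointwise bounds, while $c_0>0$ allows for occasional jumps
and bursts.

A \emph{causal controller} is any deterministic rule which computes $u(t)$ from the
data available at time $t$, including a reference signal $r(t)\in\R^q$. The next
definition adapts that of \cite{SM19}; it is convenient to allow $\lambda\ge1$.

\begin{mdframed}
\begin{definition}
A controller \textbf{provides a convolution bound} for a class of pairs
$(\theta,n)$, with rate $\lambda>0$, if there is a $c$ so that for every
$(\theta,n)$ in the class, every $d$ satisfying \eqref{gain}, every initial
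condition, and all $r$ and $w$,
\[
m(t)+\|u(t)\|\le c\lambda^{t-\tau}m(\tau)
+\sum_{j=\tau}^{t-1}c\lambda^{t-j-1}\bigl(\|r(j)\|+\|w(j)\|\bigr)+c\|r(t)\|,
\qquad t\ge\tau\ge t_0 .
\]
\end{definition}
\end{mdframed}

Since $\|y(t)\|\le m(t)$ for $t>t_0$, this bounds the output as well.

Both of our controllers work with normalized data. Choose $\bar z$ so that
$\|\theta(t)\|_F+n(t)+1\le\bar z$ throughout the class, and let $\sat$ be the
projection onto the ball of radius $\bar z$. Define
\begin{equation}\label{norm}
v(t):=\frac{f(t)}{m(t)},\qquad z(t):=\sat\left(\frac{y(t+1)-u(t)}{m(t)}\right),
\end{equation}
with $v(t)=0$ and $z(t)=0$ if $m(t)=0$. Given $\nu\in(0,1]$, we call a time $t$
\emph{quiet} if $\|r(t)\|+\|w(t)\|\le\nu m(t)$. At a quiet time the saturation is
inactive, so
\begin{equation}\label{quiet}
\|z(t)-\theta(t)^\top v(t)\|\le n(t)+\nu .
\end{equation}
This partition of time follows \cite{pole18}. It reduces control to prediction.

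\begin{lemma}\label{lem1}
Let $u(t)=r(t)-m(t)\hat z(t)$. Suppose that there is a $C$ so that, on every
closed-loop trajectory, $\|\hat z(t)\|\le C$ for all $t$ and
\begin{equation}\label{avg}
\sum_{t=t_1}^{t_1+T-1}\|z(t)-\hat z(t)\|\le C+(\lambda-\beta-\nu)T
\end{equation}
whenever every time in $[t_1,t_1+T)$ is quiet. Then the controller provides a
convolution bound with rate $\lambda$.
\end{lemma}

\begin{proof}
At a quiet time $y(t+1)=r(t)+m(t)[z(t)-\hat z(t)]$, so
\[
m(t+1)\le\bigl(\beta+\nu+\|z(t)-\hat z(t)\|\bigr)m(t).
\]
Using $x\le\lambda\exp((x-\lambda)/\lambda)$ and \eqref{avg}, we obtain
$m(t_1+T)\le\exp(C/\lambda)\lambda^Tm(t_1)$ on every quiet interval. If $j$ is not
quiet, then
\[
m(j+1)\le(\bar z+C)m(j)+\|r(j)\|+\|w(j)\|
\le\Bigl(1+\frac{\bar z+C}{\nu}\Bigr)\bigl(\|r(j)\|+\|w(j)\|\bigr).
\]
If $[\tau,t)$ is quiet, apply the first bound to it. Otherwise let $j$ be its last
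time which is not quiet, and apply the second bound at $j$ and the first on
$[j+1,t)$. Finally, $\|u(t)\|\le\|r(t)\|+Cm(t)$.
\end{proof}

\section{Tolerance Provided by a Kalman Filter}

For $a,\rho\in(0,1)$, define
\begin{equation}\label{const}
\begin{gathered}
\bar P:=\frac1{1-a^2},\qquad Q:=(1-a^{2p})\bar P,\qquad
S:=\frac{Q}{(1-\rho)(1-\rho a^{2p})},\\
R:=\rho S,\qquad x_*:=(1-\rho)S,\qquad
J:=a\epsilon^2+(1-a)^2M^2+\frac{\mu^2}{R}.
\end{gathered}
\end{equation}
Then $F(a,\rho)=JS$ and $0<x_*<\bar P$. Moreover,
\begin{equation}\label{fixed}
x_*=a^{2p}\rho x_*+Q,\qquad\text{i.e.}\qquad
\bar P-x_*=a^{2p}(\bar P-\rho x_*).
\end{equation}
With $s(t):=R+v(t)^\top P(t)v(t)$ and $e(t):=z(t)-\hat\theta(t)^\top v(t)$, the
controller consists of \eqref{filter}, \eqref{norm} and
\begin{subequations}\label{ctrl}
\begin{align}
\hat\theta^+(t)&=\hat\theta(t)+\frac{P(t)v(t)e(t)^\top}{s(t)},&
\hat\theta(t+1)&=a\,\hat\theta^+(t),\\
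P^+(t)&=P(t)-\frac{P(t)v(t)v(t)^\top P(t)}{s(t)},&
P(t+1)&=a^2P^+(t)+I,\label{ric}\\
u(t)&=r(t)-\hat\theta(t)^\top f(t).
\end{align}
\end{subequations}
It may be initialized anywhere in the compact set
\[
\mathcal X:=\bigl\{(\hat\theta,P):\ I\preceq P\preceq\bar PI,\ \
\tr(\hat\theta^\top P^{-1}\hat\theta)\le\bar P\bar z^2/R\bigr\}.
\]
In the notation of \cite{SM19}, the controller states are $z_1=m$ and
$z_2=(\hat\theta,P)$.

\begin{mdframed}
\begin{theorem}\label{thm1}
Let $\lambda>\beta+\sigma_p(M,\epsilon,\mu)$, and choose $a,\rho\in(0,1)$ so that
$\beta+\sqrt{F(a,\rho)}<\lambda$. Let $c_0\ge0$ be arbitrary, and set
$\bar z=1+\sqrt{c_0+M^2}+\sqrt{c_0+\mu^2}$. Then for every plant of the form
\eqref{plant}--\eqref{gain}, the controller \eqref{ctrl} provides a convolution
bound for $\U(M,\epsilon,\mu,c_0)$ with rate $\lambda$.
\end{theorem}
\end{mdframed}

\begin{remark}
The ingredients of \eqref{ctrl} are classical: see \cite{MC} and \cite{Guo} for
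Kalman-filter-based parameter tracking, and \cite{IS} for leakage and
normalization. The least-squares energy relations in Step 1 below are also standard
\cite{HSK}. What is needed in addition is a sharp bound on the average of $s(t)$
which assumes no excitation. The next lemma provides it: the worst regressor is one
which cycles through an orthonormal basis, for which $s(t)\to S$.
\end{remark}

\begin{lemma}\label{lem2}
For every $\delta>0$ there is a $C_1$ so that every solution of \eqref{ric} with
$I\preceq P(t_0)\preceq\bar PI$ and $\|v(t)\|\le1$ satisfies
$I\preceq P(t)\preceq\bar PI$ and
\[
\sum_{t=t_1}^{t_1+T-1}s(t)\le C_1+(S+\delta)T,\qquad t_1\ge t_0,\ T\ge1 .
\]
\end{lemma}

\begin{proof}
The bounds on $P(t)$ follow from $0\preceq P^+\preceq P$ and $a^2\bar P+1=\bar P$.
We may assume that $\bar x:=x_*+\delta<\bar P$. For $b\ge\bar P$ and $x\in[0,b)$,
define
\[
\ell_b(x):=\ln\left(1+\frac{x^2}{(b-x)(x+R)}\right)
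=\ln\frac{bR+(b-R)x}{(b-x)(x+R)} .
\]
The first expression shows that $\ell_b'(x)>0$ for $x>0$. The second gives
\[
\ell_b''(x)=\frac1{(x+R)^2}+\frac1{(b-x)^2}
-\left(\frac{b-R}{bR+(b-R)x}\right)^2 .
\]
Now $bR+(b-R)x=(b-R)(x+R)+R^2=(R-b)(b-x)+b^2$. Hence the last square is at most the
first term if $b\ge R$, and at most the second if $b<R$. So $\ell_b$ is convex.

Since $x_*^2/(x_*+R)=(1-\rho)x_*$, it follows from \eqref{fixed} that
\[
\ell_{\bar P}(x_*)=\ln\frac{\bar P-\rho x_*}{\bar P-x_*}=2p\ln(1/a).
\]
By continuity we can fix $b>\bar P$ so that $\ell_b(\bar x)\ge2p\ln(1/a)$.

We follow the evolution of $\det(bI-P(t))$. Put $x(t):=v(t)^\top P(t)v(t)$, and drop
the time index. The function $\xi\mapsto\xi^2/(b-\xi)$ is convex on $[0,b)$ and
vanishes at zero. Since $\|v\|\le1$, Jensen's inequality in an eigenbasis of $P$
gives $v^\top P(bI-P)^{-1}Pv\ge x^2/(b-x)$. Therefore
\[
\ln\frac{\det(bI-P^+)}{\det(bI-P)}
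=\ln\left(1+\frac{v^\top P(bI-P)^{-1}Pv}{x+R}\right)\ge\ell_b(x).
\]
Also $bI-P(t+1)\succeq a^2(bI-P^+(t))$, because $(1-a^2)b\ge1$. Summing over the
interval, and using $(b-\bar P)I\preceq bI-P(t)\preceq bI$, we obtain
\[
\sum_{t=t_1}^{t_1+T-1}\ell_b(x(t))\le 2pT\ln(1/a)+p\ln\frac b{b-\bar P}
\le T\ell_b(\bar x)+p\ln\frac b{b-\bar P}.
\]
By convexity $\ell_b(x(t))\ge\ell_b(\bar x)+\ell_b'(\bar x)(x(t)-\bar x)$. Since
$x(t)-\bar x=s(t)-(S+\delta)$, the claim holds with
$C_1=\frac p{\ell_b'(\bar x)}\ln\frac b{b-\bar P}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Choose $\delta>0$ and $\nu\in(0,1]$ so that
\[
2\nu\bar z/R\le\delta,\qquad \beta+\nu+\sqrt{(J+\delta)(S+\delta)}\le\lambda .
\]
We verify the hypotheses of Lemma~\ref{lem1} with $\hat z=\hat\theta^\top v$. For a
positive definite $P$, write $|X|_P^2:=\tr(X^\top P^{-1}X)$.

\medskip\noindent\textbf{Step 1:} Energy relations.

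We have $(P^+)^{-1}=P^{-1}+vv^\top/R$. Expanding the left-hand side below shows
that, for every $\vartheta\in\R^{p\times q}$,
\begin{equation}\label{en1}
|\vartheta-\hat\theta^+|_{P^+}^2=|\vartheta-\hat\theta|_P^2
+\frac{\|z-\vartheta^\top v\|^2}{R}-\frac{\|e\|^2}{s}.
\end{equation}
The inequality $|X+Y|_{A+B}^2\le|X|_A^2+|Y|_B^2$, with $A=a^2P^+(t)$ and $B=I$,
gives
\begin{equation}\label{en2}
|\theta(t+1)-\hat\theta(t+1)|_{P(t+1)}^2
\le|\theta(t)-\hat\theta^+(t)|_{P^+(t)}^2+\|\theta(t+1)-a\theta(t)\|_F^2 .
\end{equation}

\medskip\noindent\textbf{Step 2:} The set $\mathcal X$ is invariant.

Since $I\succeq(1-a^2)P^+(t)$, we have $P(t+1)\succeq P^+(t)$. So \eqref{en1} with
$\vartheta=0$ yields
\[
|\hat\theta(t+1)|_{P(t+1)}^2\le a^2|\hat\theta^+(t)|_{P^+(t)}^2
\le a^2\bigl(|\hat\theta(t)|_{P(t)}^2+\bar z^2/R\bigr).
\]
Invariance follows from $a^2(\bar P+1)\le\bar P$. In particular $\hat z(t)$ and
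$|\theta(t)-\hat\theta(t)|_{P(t)}$ are bounded, uniformly over all trajectories.

\medskip\noindent\textbf{Step 3:} Quiet intervals.

Let $[t_1,t_1+T)$ be quiet; all sums below are over this interval. The identity
\[
\|\theta(t+1)-a\theta(t)\|_F^2=a\|\theta(t+1)-\theta(t)\|_F^2
+(1-a)^2\|\theta(t)\|_F^2
+(1-a)\bigl(\|\theta(t+1)\|_F^2-\|\theta(t)\|_F^2\bigr)
\]
has a last term which telescopes. By \eqref{quiet},
$\|z(t)-\theta(t)^\top v(t)\|^2\le n(t)^2+2\nu\bar z$. If we sum \eqref{en1}, with
$\vartheta=\theta(t)$, and \eqref{en2}, and then use \eqref{class}, we obtain
\[
\sum\frac{\|e(t)\|^2}{s(t)}\le C_2+(J+\delta)T ,
\]
where $C_2$ depends neither on the trajectory nor on the interval. By
Lemma~\ref{lem2} and the Cauchy--Schwarz inequality,
\[
\sum\|e(t)\|\le\sqrt{(J+\delta)(S+\delta)}
\left(T+\max\Bigl\{\frac{C_1}{S+\delta},\frac{C_2}{J+\delta}\Bigr\}\right).
\]
This gives \eqref{avg}, so Lemma~\ref{lem1} applies.
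\end{proof}

\section{Limits on Tolerance}

We now show that the rate in Theorem~\ref{thm1} cannot be improved. We use two
plants of the form \eqref{plant}--\eqref{gain}, both with $t_0=0$ and $m_0>0$:
\begin{itemize}
\item[(A)] the linear plant, with $q=p$, $\beta=0$, $f(t)=y(t)$ and
$m_0=\|y(0)\|$;
\item[(B)] the plant with $f(t)=m(t)\,\mathbf e_{1+(t\bmod p)}$, for any $q$ and
$\beta$.
\end{itemize}
In (B) the worst regressor is built in. Plant (A) is more delicate, because a large
input can point the regressor in any direction that the controller wishes to
explore. We begin by proving that nothing is gained by doing so.

Let $N$ be a positive definite $T\times T$ matrix, indexed by $0,\dots,T-1$. For
matrices $\Theta(t)\in\R^{p\times q}$ and vectors $f_t\in\R^p$, define
\[
\|\Theta\|_N^2:=\sum_{t,j}(N^{-1})_{tj}\tr\bigl(\Theta(t)^\top\Theta(j)\bigr),
\qquad G(f_0,\dots,f_{T-1}):=\bigl[N_{tj}f_t^\top f_j\bigr]_{t,j}.
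\]
The matrix $G$ is the Gram matrix of the vectors $k_t\otimes f_t$, where the $k_t$
are the columns of $N^{1/2}$. It is positive definite when every $f_t$ is non-zero.
Its determinant is the squared norm of the exterior product of these vectors, so
\emph{$\det G$ is a positive semidefinite quadratic form in each $f_t$ separately}.

We also need the following facts about interpolation. Let the $f_t$ be non-zero, and
let $Z$ have rows $z_t^\top$, with $z_t\in\R^q$. Factor
$G=L\,\mathrm{diag}(s_t)L^\top$ with $L$ unit lower triangular. Write the rows of
$L^{-1}Z$ as $(z_t-\hat z_t)^\top$ and those of $G^{-1}Z$ as $\alpha_t^\top$. Then
$s_t$ and $\hat z_t$ depend only on $f_0,\dots,f_t$ and $z_0,\dots,z_{t-1}$. Direct
substitution shows that
\begin{equation}\label{interp}
\Theta(t):=\sum_jN_{tj}f_j\alpha_j^\top
\end{equation}
satisfies $\Theta(t)^\top f_t=z_t$ for all $t$, and that
\begin{equation}\label{energy}
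\|\Theta\|_N^2=\tr(Z^\top G^{-1}Z)=\sum_t\frac{\|z_t-\hat z_t\|^2}{s_t}.
\end{equation}
In the inner product associated with $\|\cdot\|_N$, this $\Theta$ is orthogonal to
every $\Theta'$ with $\Theta'(t)^\top f_t\equiv0$. So it is the interpolant of least
norm.

\begin{mdframed}
\begin{theorem}\label{thm2}
Let $N$ be positive definite and let $\gamma>0$. For the plant
$y(t+1)=\Theta(t)^\top y(t)+u(t)$, with $y(t)\in\R^p$ and $y(0)\ne0$,
\[
\min_{\text{causal controllers}}\ \ \sup_{\|\Theta\|_N^2\le\gamma T}\
\frac{\|y(T)\|^2}{\|y(0)\|^2}
=\gamma^T\max_{\|v_0\|=\cdots=\|v_{T-1}\|=1}\det G(v_0,\dots,v_{T-1}).
\]
The minimum is attained by the certainty-equivalence law $u(t)=-\hat z_t$, computed
from $f_t=y(t)$ and $z_t=y(t+1)-u(t)$, with $u=0$ once $y$ reaches zero.
\end{theorem}
\end{mdframed}

\begin{proof}[Proof of Theorem \ref{thm2}]
Apply the stated law. If $y$ reaches zero then it stays there. Otherwise
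$y(t+1)=z_t-\hat z_t$, so
\[
\frac{\|y(T)\|^2}{\|y(0)\|^2}
=\prod_{t=0}^{T-1}\frac{\|z_t-\hat z_t\|^2}{s_t}\
\prod_{t=0}^{T-1}\frac{s_t}{\|y(t)\|^2}.
\]
The true $\Theta$ interpolates the data, so the sum in \eqref{energy} is at most
$\gamma T$. Hence the first product is at most $\gamma^T$. The second product is
$\det G$ evaluated at the unit vectors $y(t)/\|y(t)\|$. This proves the upper bound.

For the lower bound, fix a causal controller and unit vectors $v_0,\dots,v_T$. An
orthogonal transformation of all of the $v_t$ leaves $G$ unchanged, so we may assume
that $v_0=y(0)/\|y(0)\|$. We construct the trajectory first and the parameter
afterwards. Put
\[
\Delta_t:=\det G\bigl(y(0),\dots,y(t),v_{t+1},\dots,v_{T-1}\bigr),
\qquad 0\le t\le T-1,
\]
so that $\Delta_0=\|y(0)\|^2\det G(v_0,\dots,v_{T-1})>0$.

Suppose that $y(0),\dots,y(t)$ have been constructed and that $\Delta_t>0$. These
vectors are then non-zero, and $u(t)$, $s_t$ and $\hat z_t$ are determined. Set
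\begin{equation}\label{move}
z_t=\hat z_t\pm\sqrt{\gamma s_t}\,v_{t+1},\qquad y(t+1)=u(t)+z_t .
\end{equation}
By the parallelogram law, a positive semidefinite quadratic form $\kappa$ satisfies
$\max_\pm\kappa(x\pm x')\ge\kappa(x')$. So for $t<T-1$ we can choose the sign to
make $\Delta_{t+1}\ge\gamma s_t\Delta_t$. For $t=T-1$ we choose it to make
$\|y(T)\|^2\ge\gamma s_{T-1}$. It follows that
\[
s_0s_1\cdots s_{T-1}=\Delta_{T-1}\ge\gamma^{T-1}s_0s_1\cdots s_{T-2}\,\Delta_0 .
\]
The factors $s_0,\dots,s_{T-2}$, which the controller can influence, cancel. We are
left with
\begin{equation}\label{lower}
\|y(T)\|^2\ge\gamma^T\det G(v_0,\dots,v_{T-1})\,\|y(0)\|^2 .
\end{equation}
The parameter \eqref{interp} reproduces this trajectory in closed loop, and
$\|\Theta\|_N^2=\gamma T$ by \eqref{energy} and \eqref{move}.
\end{proof}

Theorem~\ref{thm2} involves one constraint on one interval. The class $\U$ has three
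constraints, each of which must hold on every interval. The next result bridges this
gap.

\begin{mdframed}
\begin{theorem}\label{thm3}
Consider plant (A) or plant (B) with $r=w=0$, and let
$0<\sigma_1<\sigma_p(M,\epsilon,\mu)$. Then there exist $T$ and $c_0$ so that, for
every causal controller, there are $(\theta,n)\in\U(M,\epsilon,\mu,c_0)$ and $d$
satisfying \eqref{gain} for which
\[
m(kT)\ge(\beta+\sigma_1)^{kT}m_0,\qquad k=0,1,2,\dots
\]
\end{theorem}
\end{mdframed}

\begin{remark}
Step 3 of the proof is an instance of Blackwell's approachability argument
\cite{Blackwell}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm3}]
Write $\sigma=\sigma_p(M,\epsilon,\mu)$. Fix $\eta\in(0,1)$ with
$(1-\eta)\sigma^2>\sigma_1^2$, and put $\delta=\eta/6$. We first assume that
$\mu>0$.

We take $d(t)=D(t)^\top f(t)$ and $n(t)=\|D(t)\|_F$, and construct $\theta$ and $D$
on successive blocks of length $T\ge2$. With time counted from the start of a block,
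define its costs by
\begin{gather*}
E_1:=\frac1{\epsilon^2T}\left[2\|\theta(0)\|_F^2
+\sum_{t=0}^{T-2}\|\theta(t+1)-\theta(t)\|_F^2+2\|\theta(T-1)\|_F^2\right],\\
E_2:=\frac1{M^2T}\sum_{t=0}^{T-1}\|\theta(t)\|_F^2,\qquad
E_3:=\frac1{\mu^2T}\sum_{t=0}^{T-1}\|D(t)\|_F^2 .
\end{gather*}
Since $\|X-Y\|_F^2\le2\|X\|_F^2+2\|Y\|_F^2$, the end terms in $E_1$ cover the
increments between adjacent blocks.

Let $\omega\in\R^3$ be any probability vector. There are unique $a\in(0,1)$ and
$R>0$ for which
\begin{equation}\label{weights}
\bigl(a\epsilon^2,\ (1-a)^2M^2,\ \mu^2/R\bigr)\quad\text{is proportional to}\quad
(\omega_1+\delta,\ \omega_2+\delta,\ \omega_3+\delta).
\end{equation}
The map $\rho\mapsto\rho S$ in \eqref{const} increases from $0$ to $\infty$, so this
$R$ corresponds to a unique $\rho\in(0,1)$. With the notation \eqref{const} we have
$JS\ge\sigma^2$. By \eqref{weights}, $a$ is bounded away from $1$ uniformly in
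$\omega$. So there is a $\chi\in(0,1)$, independent of $\omega$, with
$1+2/(1-a)^2\le1/\chi$. Fix $T\ge2$, independent of $\omega$, so that
\begin{equation}\label{Tchoice}
\chi^{2p}\bigl((1-\eta)\sigma^2\bigr)^T\ge\sigma_1^{2T}.
\end{equation}

\medskip\noindent\textbf{Step 1:} A determinant.

Let $K_0:=[\bar Pa^{|t-j|}]_{t,j}$. Its inverse $H_0$ is tridiagonal, with
off-diagonal entries $-a$ and diagonal $(1,1+a^2,\dots,1+a^2,1)$; in particular
$H_0\succeq(1-a)^2I$. Form $H$ by adding $a+a^2$ to the first and last diagonal
entries of $H_0$, and set $K:=H^{-1}$. Comparing coefficients gives
\[
\|\theta\|_K^2=T\bigl[a\epsilon^2E_1+(1-a)^2M^2E_2\bigr].
\]
Since $H_0\preceq H\preceq H_0+2I\preceq H_0/\chi$, we have
$\chi K_0\preceq K\preceq K_0$. Also, $K_0-K$ has rank at most two.

Take $N:=K+RI$, and let the $v_t$ cycle through an orthonormal basis of $\R^p$. Then
$G(v_0,\dots,v_{T-1})=K\circ\Pi+RI$, where $\Pi_{tj}=1$ if $t\equiv j\pmod p$ and
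$\Pi_{tj}=0$ otherwise. We compare this matrix with $G_0:=K_0\circ\Pi+RI$.

The matrix $G_0$ splits into one block for each residue modulo $p$. Each block is the
covariance matrix of a stationary first-order autoregression, with coefficient $a^p$
and driving variance $Q$, observed in white noise of variance $R$. Its determinant is
the product of the innovation variances $x_i+R$, where
\[
x_0=\bar P,\qquad x_{i+1}=a^{2p}\frac{x_iR}{x_i+R}+Q .
\]
This recursion is monotone, and by \eqref{fixed} it has the fixed point
$x_*<\bar P$. Hence $x_i\ge x_*$ for all $i$, and $\det G_0\ge S^T$.

The matrix $\Pi$ is positive semidefinite with rank at most $p$. So
$\chi G_0\preceq G\preceq G_0$, and $G_0-G$ has rank at most $2p$. The eigenvalues of
$G_0^{-1}G$ therefore lie in $[\chi,1]$, and at most $2p$ of them differ from $1$.
With $\gamma:=(1-\eta)J$, it follows from \eqref{Tchoice} that
\begin{equation}\label{det}
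\gamma^T\det G(v_0,\dots,v_{T-1})\ge\chi^{2p}(\gamma S)^T\ge\sigma_1^{2T}.
\end{equation}

\medskip\noindent\textbf{Step 2:} One block.

With the earlier blocks fixed, the controller acts on the present block as a causal
controller. For plant (A) use the construction \eqref{move}. By \eqref{lower} and
\eqref{det}, $m(T)\ge\sigma_1^Tm(0)$.

For plant (B) use the normalized data $f_t=f(t)/m(t)$ and
$z_t=(y(t+1)-u(t))/m(t)$. Fix a unit vector $\xi\in\R^q$, and take
$z_t=\hat z_t\pm\sqrt{\gamma s_t}\,\xi$, with the sign chosen so that
\begin{equation}\label{moveB}
\|z_t+u(t)/m(t)\|\ge\sqrt{\gamma s_t}.
\end{equation}
Then $m(t+1)\ge(\beta+\sqrt{\gamma s_t})m(t)>0$. By \eqref{det} the geometric mean
of the numbers $\sqrt{\gamma s_t}$ is at least $\sigma_1$. The geometric mean is
superadditive, so $m(T)\ge(\beta+\sigma_1)^Tm(0)$.

In either case, split the interpolant \eqref{interp} as $\Theta=\theta+D$, with
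\[
\theta(t):=\sum_jK_{tj}f_j\alpha_j^\top,\qquad D(t):=Rf_t\alpha_t^\top .
\]
These sequences reproduce the trajectory, and
\[
\|\theta\|_K^2+\frac1R\sum_t\|D(t)\|_F^2
=\sum_{t,j}N_{tj}(f_t^\top f_j)(\alpha_t^\top\alpha_j)=\|\Theta\|_N^2=\gamma T .
\]
That is, $a\epsilon^2E_1+(1-a)^2M^2E_2+(\mu^2/R)E_3=(1-\eta)J$. By \eqref{weights},
\[
\sum_i(\omega_i+\delta)E_i\le(1-\eta)(1+3\delta)\le1-\eta/2,
\]
and so
\begin{equation}\label{half}
\omega^\top E\le1-\eta/2,\qquad 0\le E_i\le1/\delta .
\end{equation}

\medskip\noindent\textbf{Step 3:} Balancing the three costs.

Let $E^k$ be the cost vector of block $k$, and let $\mathbf 1=(1,1,1)^\top$. Define
the accumulated excess by
\[
X^0=0,\qquad X^{k+1}=\max\{X^k+E^k-\mathbf 1,\,0\}\quad\text{(entrywise)}.
\]
On block $k$ we apply Step 2 with $\omega=X^k/(\mathbf 1^\top X^k)$, or with any
$\omega$ if $X^k=0$. By \eqref{half},
\[
\|X^{k+1}\|^2\le\|X^k+E^k-\mathbf 1\|^2\le\|X^k\|^2-\eta\|X^k\|+3/\delta^2 .
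\]
So $\|X^k\|$ cannot increase once it exceeds $3/(\eta\delta^2)$, and it never
increases by more than $2/\delta$ in one step. Hence
$\|X^k\|\le\bar X:=3/(\eta\delta^2)+2/\delta$ for all $k$, and
\[
\sum_{k=k_1}^{k_2-1}E_i^k\le(k_2-k_1)+X_i^{k_2}\le(k_2-k_1)+\bar X .
\]
An interval $[t_1,t_2]$ meets at most $(t_2-t_1)/T+2$ blocks. Therefore
\eqref{class} holds with $c_0=T(\bar X+2)\max\{\epsilon^2,M^2,\mu^2\}$, which does
not depend on the controller. Step 2 supplies the required growth on every block.

If $\mu=0$, delete the third coordinate of $E$, $\omega$ and $X$. Take $R=\rho=0$
and $D=0$, and omit the terms which contain $1/R$. Letting $\rho\downarrow0$ in
\eqref{sigma} shows that $JS\ge\sigma^2$ still holds. The rest of the proof is
unchanged.
\end{proof}

To combine the results, let $\lambda^*$ be the infimum of the rates $\lambda$ with
the following property: for every $c_0$, some causal controller provides a
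convolution bound for $\U(M,\epsilon,\mu,c_0)$ with rate $\lambda$.
Theorems~\ref{thm1} and~\ref{thm3} state that
\[
\lambda^*\le\beta+\sigma_p(M,\epsilon,\mu)
\]
for every plant of the form \eqref{plant}--\eqref{gain}, \emph{with equality for (A)
and (B)}. If $\beta+\sigma_p<1$, then \eqref{ctrl} is exponentially stabilizing. If
$\beta+\sigma_p>1$ and $c_0$ is large, then no causal controller keeps the output of
(A) or (B) bounded throughout the class, even when $w=0$.

\section{Tolerance under the Mean-Variation Model}

We now take $q=1$ and turn to the uncertainty models of \cite{SM19}. For a bounded
set $\mathcal S\subset\R^p$, let $\mathcal V(\mathcal S,\epsilon,\mu,c_0)$ be the set
of pairs $(\theta,n)$ with $n(t)\equiv\mu$, $\theta(t)\in\mathcal S$ and
\[
\sum_{t=t_1}^{t_1+T-1}\|\theta(t+1)-\theta(t)\|\le c_0+\epsilon T,
\qquad t_1\ge t_0,\ T\ge1 .
\]
Large jumps can be more frequent here than in \eqref{class}, so we use a different
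predictor. Let $g$ be uniformly distributed on the unit sphere of $\R^p$, and put
$\kappa_p:=\E|g_1|$. Writing a standard Gaussian vector in polar form shows that
$\sqrt{2/\pi}\le\kappa_p\sqrt p$. Thus
\[
\kappa_1=1,\qquad \sqrt p\le1/\kappa_p\le\sqrt{\pi p/2}.
\]

\begin{mdframed}
\begin{theorem}\label{thm4}
Let $q=1$.
\begin{enumerate}
\item[(i)] Suppose that $\lambda>\beta+\mu+\epsilon/\kappa_p$. Then for every bounded
$\mathcal S$ and every $c_0$ there is a finite-dimensional controller which, for
every plant of the form \eqref{plant}--\eqref{gain}, provides a convolution bound for
$\mathcal V(\mathcal S,\epsilon,\mu,c_0)$ with rate $\lambda$.
\item[(ii)] Suppose that $\lambda<\beta+\mu+\epsilon\sqrt p$. Then there are a ball
$\mathcal S$ and a $c_0$ for which no causal controller does so for plant (B).
\end{enumerate}
\end{theorem}
\end{mdframed}

\begin{remark}
The idea of averaging a dual bound on the path length over the sphere comes from the
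functional Steiner point of convex body chasing \cite{Sellke}. Its use for control in
\cite{YGW} incurs a factor equal to the number of parameters. Here only a prediction
is needed, and a reflection argument reduces this factor to $1/\kappa_p$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm4}]
(i) Put $\bar z=\|\mathcal S\|+\mu+1$. Choose $\nu\in(0,1]$ and an integer $T_0$ so
that, with $\mu':=\mu+\nu$,
\begin{equation}\label{epoch}
\mu'+\frac{\|\mathcal S\|+c_0+\epsilon T_0}{\kappa_pT_0}\le\lambda-\beta-\nu .
\end{equation}
Divide time into epochs of length $T_0$. The controller uses a function $W_t$ on the
unit sphere, which is reset to zero at the start of each epoch. If $v(t)=0$, set
$\check z(t)=0$ and $W_{t+1}=W_t$. Otherwise let $b(g):=g^\top v(t)/\|v(t)\|^2$, let
$g':=g-2b(g)v(t)$ be the reflection of $g$, and set
\[
\check z(t):=\frac{\E\bigl[W_t(g)\sgn b(g)\bigr]}{\E|b(g)|},\qquad
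W_{t+1}(g):=\max\bigl\{W_t(g),\ W_t(g')+2b(g)z(t)-2|b(g)|\mu'\bigr\}.
\]
The control law is $u(t)=r(t)-m(t)\hat z(t)$, with $\hat z(t):=\sat\check z(t)$. The
function $W_t$ is determined by at most $T_0$ stored pairs $(v,z)$, so the controller
is finite-dimensional.

Consider a quiet epoch which starts at $\tau$. We claim that, for every unit vector
$g$,
\begin{equation}\label{inv}
W_t(g)\le\|\mathcal S\|+\sum_{j=\tau}^{t-1}\|\theta(j+1)-\theta(j)\|+g^\top\theta(t),
\qquad \tau\le t\le\tau+T_0,
\end{equation}
where $W_{\tau+T_0}$ is the value before the reset. This is clear for $t=\tau$. By
\eqref{quiet},
\[
g'^\top\theta(t)+2b(g)z(t)-2|b(g)|\mu'
\le g'^\top\theta(t)+2b(g)v(t)^\top\theta(t)=g^\top\theta(t).
\]
So if \eqref{inv} holds at time $t$, then $W_{t+1}(g)$ is also at most its right-hand
side. That right-hand side is non-decreasing in $t$, which proves the claim.
Averaging over $g$ gives $\E W_{\tau+T_0}\le\|\mathcal S\|+c_0+\epsilon T_0$.

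Suppose that $v(t)\ne0$. If $b(g)>0$, then $b(g')=-b(g)$, and the increments of $W$ at
$g$ and at $g'$ sum to at least
\[
\bigl|2b(g)z(t)-W_t(g)+W_t(g')\bigr|-2b(g)\mu' .
\]
The reflection preserves the uniform measure. Integrating over the hemisphere
$\{b>0\}$ therefore gives
\[
\E[W_{t+1}-W_t]\ge\E|b(g)|\,\bigl(|z(t)-\check z(t)|-\mu'\bigr).
\]
The left-hand side is non-negative, and $\E|b(g)|=\kappa_p/\|v(t)\|\ge\kappa_p$.
Since $|z(t)|\le\bar z$, we conclude that
\[
|z(t)-\hat z(t)|\le|z(t)-\check z(t)|\le\mu'+\E[W_{t+1}-W_t]/\kappa_p .
\]
By \eqref{quiet} this also holds if $v(t)=0$. So by \eqref{epoch} the errors over a
quiet epoch sum to at most $(\lambda-\beta-\nu)T_0$. A quiet interval consists of
complete epochs and at most two incomplete ones, and the latter contribute at most
$4\bar zT_0$. Thus \eqref{avg} holds, and Lemma~\ref{lem1} applies.

(ii) By \eqref{large} below, $\sigma_p(M,\epsilon,0)\to\epsilon\sqrt p$ as
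$M\to\infty$. Choose $M$ and $\sigma_1\in(0,\sigma_p(M,\epsilon,0))$ so that
$\beta+\mu+\sigma_1>\lambda$. Run the construction in the proof of
Theorem~\ref{thm3} for plant (B) and the triple $(M,\epsilon,0)$, in which
$z_t=\theta(t)^\top f(t)/m(t)$. That construction only requires $u(t)/m(t)$ to be
determined before $z_t$ is chosen. So after choosing $z_t$ we may add
\[
d(t):=\mu\,m(t)\sgn\bigl(z_t+u(t)/m(t)\bigr)
\]
to the output. By \eqref{moveB} we now have
$m(t+1)\ge(\beta+\mu+\sqrt{\gamma s_t})m(t)$, and so
$m(kT)\ge(\beta+\mu+\sigma_1)^{kT}m_0$ for all $k$.

The resulting $\theta$ satisfies \eqref{class} with a constant $c_0'$ which does not
depend on the controller. Hence it lies in the ball of radius $\sqrt{c_0'+M^2}$. By
the Cauchy--Schwarz inequality, its variation over any $l$ steps is at most
$\sqrt{l(c_0'+\epsilon^2l)}\le c_0'/(2\epsilon)+\epsilon l$.
\end{proof}

\section{Applications}

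In this section we evaluate \eqref{sigma} in two limiting cases, and then apply
Theorem~\ref{thm1} to a nonlinear loop.

\subsection{Large Parameter Sets}

Letting $a\uparrow1$ in \eqref{sigma} gives a bound which does not involve $M$, and
this bound is the limit:
\begin{equation}\label{large}
\sigma_p(M,\epsilon,\mu)^2\ \uparrow\
\inf_{\rho\in(0,1)}\left\{\frac{p\epsilon^2}{(1-\rho)^2}+\frac{\mu^2}\rho\right\}
\qquad\text{as }M\to\infty .
\end{equation}
Indeed, $F(a,\rho)\ge[a\epsilon^2+(1-a)^2M^2]/(1-\rho)$. So along near-minimizers,
$a\to1$ and $\rho$ stays away from $1$; dropping the term $(1-a)^2M^2$ then gives
the matching lower bound.

Take $\beta=0$. The expression in \eqref{large} is convex in $\rho$. Setting it equal
to one and its derivative equal to zero gives the curve
\[
p\epsilon^2=\frac{(1-\rho)^3}{1+\rho},\qquad \mu^2=\frac{2\rho^2}{1+\rho},
\qquad 0\le\rho\le1 .
\]
Pairs $(\epsilon,\mu)$ below this curve are tolerated for every $M$ and $c_0$. Pairs
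above it defeat every causal controller on the linear plant (A), once $M$ and $c_0$
are large. The critical speed is $1/\sqrt p$ at $\mu=0$ and $1/\sqrt{12p}$ at
$\mu=1/\sqrt3$, and it vanishes like $(1-\mu)^{3/2}$ as $\mu\uparrow1$.

\subsection{Many Parameters}

The factor $(1-a^{2p})/(1-\rho a^{2p})$ lies between $1-a^{2p}$ and $1$. If we replace
it by $1$ and minimize over $\rho$ and then over $a$, we find that for
$\epsilon^2\le2M^2$,
\[
\sigma_p(M,\epsilon,\mu)\le\mu+\bigl(\epsilon^2M^2-\epsilon^4/4\bigr)^{1/4}
\qquad\text{for every }p .
\]
Since $F(a,\rho)\ge a\epsilon^2Q$, near-minimizers stay away from $a=1$ as
$p\to\infty$. So the right-hand side is also the limit of $\sigma_p$, and it gives the
best rate which is independent of the number of parameters.

\subsection{A Nonlinear Loop with a Convolution Bound}

Consider the plant
\[
x(t+1)=h(x(t))+B\bigl[u(t)+\theta(t)^\top\psi(x(t))+d(t)+w(t)\bigr].
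\]
Here the state is measured, $h$, $\psi$ and $B$ are known, and $B$ has a left inverse
$B^\dagger$. We assume that $\|\psi(x)\|\le c_\psi\|x\|$, that
$\|d(t)\|\le n(t)\|x(t)\|$, and that $(\theta,n)\in\U(M,\epsilon,\mu,c_0)$. The map
$h$ includes a nominal feedback. We suppose that the nominal loop
$x(t+1)=h(x(t))+B\xi(t)$ satisfies, for some $\beta\in(0,1)$,
\[
\|x(t)\|\le c_*\beta^{t-t_0}\|x(t_0)\|
+\sum_{j=t_0}^{t-1}c_*\beta^{t-j-1}\|\xi(j)\| .
\]

Set $y(t+1):=B^\dagger[x(t+1)-h(x(t))]$ and $m_0:=\|x(t_0)\|$. Then
$\|x(t)\|\le c_*m(t)$. So \eqref{plant}--\eqref{gain} hold with the regressor
$\psi(x(t))/(c_*c_\psi)$, the parameter $c_*c_\psi\theta(t)$ and the gain $c_*n(t)$.
Since $\sigma_p$ is homogeneous of degree one, Theorem~\ref{thm1} provides a
convolution bound with a rate less than one whenever
\[
c_*\,\sigma_p(c_\psi M,\ c_\psi\epsilon,\ \mu)<1-\beta .
\]
As in \cite{SM19}, only the constants $c_*$ and $\beta$ of the nominal design are
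used. When $\mu=0$, every speed $\epsilon<(1-\beta)/(c_*c_\psi\sqrt p)$ is tolerated,
whatever the size of the parameter set.

\section{Summary and Conclusion}

For plants with a known input gain, matched uncertainty and regressors of at most
linear growth, we have found the best decay rate that can be guaranteed under
long-run mean-square bounds on the parameters, their speed and the unmodelled
dynamics. A Kalman filter with leakage and normalization comes arbitrarily close to
this rate while providing a convolution bound. Its two tuning constants act as the
multipliers which weigh the three constraints against each other. No deterministic
causal controller does better, and in the memoryless case a linear plant is already
the hardest.

Several questions remain open. We have not treated an unknown input gain or unmatched
uncertainty. The converse requires $c_0$ to be large, so it does not give the exact
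rate under pointwise bounds, nor does it decide stabilizability for a fixed $c_0$ on
the critical surface. Under the mean-variation model, a gap of at most $\sqrt{\pi/2}$
in the critical speed remains when $p\ge2$.

\end{document}
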